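# On Weight-Independent Error Bounds for the Minimal Adversarial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance of an input from the boundary of a classifier can be estimated by finding a root along the gradient. This estimate is known to be accurate within a factor $\rho$ in a tubular neighborhood of the boundary, but the radius $\sigma$ of the neighborhood depends on derivative bounds that are rarely available.

This paper asks whether the radius can be chosen from the architecture alone, if the estimate may fail on a small fraction of the Gaussian inputs in the neighborhood. We prove that this is possible for every architecture with a given activation if and only if the activation is a polynomial. The root must be sought on both sides of the input. For classifiers of degree at most $k\ge3$, the worst-case probability that an input lies in the neighborhood and the estimate fails is
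$$\sigma\cdot\min\Big\{1,\frac{\sigma}{\sqrt{\rho-1}}\Big\}^{1/(k-1)},$$
up to factors that depend only on $k$. No assumption is made on the weights, the width, the input dimension, or the smoothness of the boundary.

**Index Terms:** adversarial robustness, gradient masking, polynomial networks, anticoncentration.

## 1 Introduction

The robustness of a classifier $f$ at an input $x$ is commonly measured by the distance $d(x)$ from the classification boundary [2], [3]. Computing it is a non-convex problem. Brau, Rossolini, Biondi and Buttazzo [1] replaced it with a search in one variable: follow the gradient until the boundary is met, and return the length $t(x)$ of the step. For $\rho\in(\sqrt2,2]$, they showed that $d\le t\le\rho d$ within some distance $\sigma(\rho)$ of a smooth compact boundary.

Their lower bound on $\sigma(\rho)$ is proportional to $\inf\|\nabla f\|/\sup\|\nabla^2f\|$, taken over a neighborhood of the whole boundary. As they point out, this coefficient is hard to evaluate. It also changes with the weights, and one singular boundary point makes it zero.

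**This paper.** We ask whether a radius can be fixed before the weights are known. The estimate cannot then be accurate at every point, so we require accuracy at most points of the neighborhood. The weights remain arbitrary, and may have been chosen to make the gradient misleading.

The contributions are the following.

- For polynomial classifiers of degree $k\ge3$, we determine the worst-case failure probability, with matching bounds in both $\sigma$ and $\rho$ that do not involve the dimension (Theorem 1).
- We deduce a radius that is valid for all weights, and a bound on the probability of a false robustness certificate for any data distribution with Gaussian noise (Corollaries 1 and 2).
- We prove that no other activation has this property. Every non-polynomial activation already fails on a fixed architecture with two inputs (Theorem 2).

Section 2 reviews earlier work, and Section 3 formulates the question. Section 4 treats polynomial classifiers and Section 5 all other activations. Section 6 concludes. The appendices prove the auxiliary inequalities.

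## 2 Background and Related Works

### 2.1 The minimal perturbation and the root problem

A binary classifier is a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ whose sign is the predicted class. We write
$$\mathcal B=\{f=0\},\qquad d(x)=\operatorname{dist}(x,\mathcal B),\qquad\Omega_\sigma=\{d<\sigma\},$$
and call $\Omega_\sigma$ the *tube*. The estimate $t(x)$ of [1] is the distance from $x$ to the first point of $\mathcal B$ on the ray with direction $-\operatorname{sgn}(f(x))\nabla f(x)$. Yousefzadeh and O'Leary [4] had observed empirically that this step is usually only slightly longer than $d(x)$.

### 2.2 Guarantees that depend on the weights

Bounds on $d$ have been derived from local Lipschitz constants [5] and from Hessian bounds [6]. Searches in random subspaces have been analyzed under a curvature assumption on $\mathcal B$ [7]. For networks with random weights, one gradient step finds a small adversarial perturbation [8], [9]. Each of these results needs information about the weights. Without it, gradients can be uninformative, a phenomenon known as gradient masking [10].

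### 2.3 Algebraic boundaries

Alexandr, Duan and Montúfar [11] compute $d$ exactly for polynomial networks by finding all critical points of the distance. For wide networks of degree at least three, the number of complex critical points is exponential in $n$. The volume of $\Omega_\sigma$ has been bounded for algebraic [12] and Pfaffian [13] boundaries, with constants that depend on $n$. These works do not compare the gradient with the optimal direction.

### 2.4 Anticoncentration

Kane [14] showed that, at a Gaussian point, polynomials are rarely much smaller than their derivatives. Kelley and Meka [15] applied this principle to the successive derivatives of one polynomial. Our Lemma 1 is a relative of [14, Proposition 6] and borrows its rotation argument. That proposition has logarithmic factors, which we must avoid to obtain a sharp rate.

### 2.5 This work

To our knowledge, the accuracy of the gradient search has not been studied uniformly over the weights. Compared with [1], we give up a small set of inputs. In exchange, for polynomial networks, we remove all regularity assumptions and allow every $\rho>1$. The resulting dichotomy mirrors the theorem of Leshno et al. [16], by which shallow networks are universal approximators exactly when the activation is not a polynomial.

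## 3 Boundary Distance via Two-Sided Root Search

We search along the whole gradient line, and set
$$\tau(x)=\inf\{\|p-x\|:\ p\in\mathcal B\cap(x+\mathbb R\nabla f(x))\},$$
with $\inf\emptyset=\infty$. This is defined almost everywhere, and $d\le\tau\le t$. If $f$ is a polynomial of degree $k$, then $\tau(x)$ is determined by one gradient and $k+1$ values of $f$.

### 3.1 Uniform tubes

Let $X$ be a standard Gaussian input. The *failure mass* of a family $\mathcal F$ of classifiers is
$$\Psi_{\mathcal F}(\sigma,\rho)=\sup_{f\in\mathcal F}\ \mathbb P\big(d(X)<\sigma,\ \tau(X)>\rho\,d(X)\big).$$
When both classes have non-negligible probability, the tube has mass at least of order $\sigma$ (see Corollary 1). We therefore say that $\mathcal F$ has a *uniform tube* if $\Psi_{\mathcal F}(\sigma,\rho)=o(\sigma)$ as $\sigma\to0$, for every $\rho>1$.

### 3.2 Two obstructions

The first example explains why $t$ is replaced by $\tau$.

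**Observation 1 (One side is not enough).** Let $\sigma\le1$ and $f(x)=q(x_1/\sigma)$, where $q(s)=2s^3-6s^2+5s$. The only real root of $q$ is $0$, and $q'<0<q$ on $(2/3,1)$. For $2\sigma/3<x_1<\sigma$, the ray therefore points away from $\mathcal B$. So $t=\infty$ on a part of $\Omega_\sigma$ of mass at least $\sigma/13$.

The second shows that saturation can spoil the entire tube.

**Observation 2 (Saturation).** Let $\psi(s)$ be $\tanh s$ or $\mathrm{ReLU}(s+1)-\mathrm{ReLU}(s-1)-1$, and let
$$f(x)=\psi(x_1/a)+\tfrac12\psi(ax_2).$$
The boundary lies in $\{|x_1|\le a\}$ and meets every horizontal line. Fix $x$ with $x_1\ne0$ and let $a\to0$. Then $d(x)\to|x_1|$ and $\partial_1f(x)/\partial_2f(x)\to0$, so $\tau(x)\to\infty$. Hence, for all $\sigma$ and $\rho$, the fraction of $\Omega_\sigma$ on which the estimate fails tends to one.

## 4 Bounding the Failure Mass of Polynomial Classifiers

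Let $\Psi_k$ be the failure mass of the family of all real polynomials of degree at most $k$, in any number of variables. In this section $k\ge2$, and $f$ is such a polynomial. We may assume that $f$ is non-constant and $n\ge2$, since otherwise the estimate fails with probability zero. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $k$.

### 4.1 Preliminaries

Matrices and tensors carry the Frobenius norm. If a linear map $M$ has singular values $s_1\ge s_2\ge\cdots$, let
$$\omega(M)=\Big(\sum_{i\ge2}s_i^2\Big)^{1/2}.$$
In a suitable orthonormal basis, $\omega(M)^2=\sum_{i\ge2}\|Me_i\|^2$.

The following lemma is the probabilistic ingredient. Informally, rapid variation in one direction is rare, and rapid variation in a second direction is rarer still.

**Lemma 1 (Two-Direction Anticoncentration).** *Let $F,G$ be nonzero polynomial maps of degree at most $N$ from $\mathbb R^n$ to Euclidean spaces. For all $A,B>0$,*
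$$\mathbb P\Big(\|DG(X)\|\ge A\|G(X)\|,\ \ \omega(DF(X))\ge B\|F(X)\|\Big)\le\frac{C_N}{A\max\{1,B\}},$$
*where $C_N$ depends only on $N$.*

*Proof.* See Appendix B. ∎

We measure a polynomial $P(y)=\sum c_\alpha y^\alpha$ by its Fock norm [17],
$$\|P\|_*^2=\sum_\alpha\alpha!\,|c_\alpha|^2=\sum_j\frac{\|\nabla^jP(0)\|^2}{j!}=\mathbb E|P(Z)|^2,$$
where $Z$ is a standard complex Gaussian vector. This norm is invariant under orthogonal changes of coordinates. The first expression gives three further properties.

- **(N1)** $|P(y)|\le e^{\|y\|^2/2}\|P\|_*$ for all $y\in\mathbb C^n$.
- **(N2)** Multiplication by $y_i$ is adjoint to $\partial_i$ and does not decrease the norm.
- **(N3)** If $P_I$ collects the monomials of $P$ that contain some $y_i$ with $i\in I$, then $\|P_I\|_*^2\le\sum_{i\in I}\|\partial_iP\|_*^2\le(\deg P)\|P\|_*^2$.

### 4.2 Regular scales

We need a substitute for the smoothness of the boundary. Let $g$ be the square-free part of $f$, and let $k'=\deg g$. Let $\Delta(x,v)$ be the resultant of $s\mapsto g(x+sv)$ and its derivative, taken with formal degrees $k'$ and $k'-1$. It is a real polynomial of degree at most $N=2k^2$.

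For complex $x,v$, we have $\Delta(x,v)\ne0$ exactly when $s\mapsto g(x+sv)$ has degree $k'$ and simple roots. A generic line has this property, so $\Delta\not\equiv0$. Translating $s$ does not change the resultant, so
$$\Delta(x+av,v)=\Delta(x,v)\quad\text{for all }a.\tag{1}$$

For $r>0$, consider the maps
$$F_r(x)=\big[y\mapsto f(x+ry)\big],\qquad K_r(x)=\big[(y,v)\mapsto\Delta(x+ry,v)\big].$$
They take values in spaces of real polynomials with the Fock norm. Both are polynomial in $x$ of degree at most $N$, and neither vanishes anywhere.

**Definition.** The scale $r$ is *regular at $x$* if
$$r\,\omega(DF_r(x))\le\epsilon\|F_r(x)\|_*\quad\text{and}\quad r\,\omega(DK_r(x))\le\epsilon\|K_r(x)\|_*.$$
Here $\epsilon>0$ depends only on $k$, and is fixed in the next proof.

At a regular scale, the complex zeros of $f$ near $x$ form disjoint sheets. The sheets may be arbitrarily close to one another.

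**Lemma 2 (Disjoint Sheets).** *Let $r$ be regular at $x$, and let $P=F_r(x)/\|F_r(x)\|_*$. There are real orthonormal coordinates $y=(y_1,y')$ and $\kappa\in[1,2]$ such that, on $W=\{y\in\mathbb C^n:|y_1|\le\kappa,\ \|y'\|<1\}$,*
$$P(y)=U(y)\prod_{j=1}^J\big(y_1-h_j(y')\big),\qquad J\le k.\tag{2}$$
*The functions $U$ and $h_j$ are holomorphic, $c\le|U|\le C$, and $|h_j|<\kappa$. Any two of the $h_j$ are either identical or nowhere equal.*

*Proof.* We proceed in four steps. The constants $c,C$ below do not depend on $\epsilon$, which is taken sufficiently small.

*(i) Consequences of regularity.* The derivative of $F_r$ in a direction $a$ is $r^{-1}\partial_a(F_r(x))$. By regularity and (N3), in suitable coordinates,
$$P=P_0(y_1)+R,\qquad\|R\|_*\le\epsilon,\qquad\tfrac12\le\|P_0\|_*\le1.$$

Let $Q=K_r(x)/\|K_r(x)\|_*$ and $Q_i=\partial Q/\partial y_i$. In a possibly different orthonormal basis, used for both $y$ and $v$, regularity gives $\sum_{i\ge2}\|Q_i\|_*^2\le\epsilon^2$. By (1), $v_1Q_1=-H$, where $H=\sum_{i\ge2}v_iQ_i$. Properties (N2) and (N3) give
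$$\|H\|_*^2=\sum_{i\ge2}\langle Q_i,\partial_{v_i}H\rangle_*\le\epsilon\sqrt N\,\|H\|_*.$$
Hence $\|Q_1\|_*\le\|H\|_*\le\epsilon\sqrt N$. So all $y$-derivatives of $Q$ are small, and (N3) yields
$$Q(y,v)=Q(0,v)+S(y,v),\qquad\|S\|_*\le C\epsilon.$$
This conclusion is independent of the basis. From now on we use the coordinates chosen for $P$.

*(ii) Choice of a direction.* Write $R(y+sv)=\sum_js^jR_j(y,v)$. The $R_j$ have different degrees in $v$, so they are orthogonal. The Gaussian formula for the norm then gives $\sum_j\|R_j\|_*^2\le2^k\epsilon^2$.

Let $v$ be a standard complex Gaussian vector. A real polynomial of degree at most $N$ in Gaussian variables is at least half its $L^2$ norm in absolute value with probability at least $9^{-N}/2$ [14, Corollary 4]. Applied to the real or imaginary part of $Q(0,v)$, this gives $\mathbb P(|Q(0,v)|\ge1/4)\ge9^{-N}/2$. By Markov's inequality and the bounded density of $v_1$, we can therefore fix $v$ such that
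$$|Q(0,v)|\ge\tfrac14,\qquad|v_1|\ge c,\qquad\|S(\cdot,v)\|_*+\sum_j\|R_j(\cdot,v)\|_*\le C\epsilon.$$
By (N1), for all complex $y,s$ with $\|y\|\le4$ and $|sv_1|\le3/2$,
$$Q(y,v)\ne0\qquad\text{and}\qquad|R(y+sv)|\le C\epsilon.\tag{3}$$

*(iii) The zeros are transversal to $e_1$.* Let $\tilde g(y)=g(x+ry)$, which has the same complex zeros as $P$. Let $z$ be a zero with $\|z\|\le3$. We claim that $\partial_1\tilde g(z)\ne0$.

By (3), for $|\zeta|<1$ the polynomial $s\mapsto\tilde g(z+\zeta e_1+sv)$ has constant degree and simple roots. It thus has a root $s(\zeta)$ that is holomorphic on the unit disc, with $s(0)=0$. Put $w(\zeta)=z_1+\zeta+s(\zeta)v_1$. Whenever $|w(\zeta)-z_1|\le1/2$, we have $|s(\zeta)v_1|\le3/2$, and (3) gives $|P_0(w(\zeta))|\le C\epsilon$.

Suppose that $|w-z_1|$ reaches $1/2$. Then $w$ takes values at each of the distances $i/(2k)$ from $z_1$, for $0\le i\le k$. These $k+1$ values are bounded and $1/(2k)$-separated. Lagrange interpolation gives $\|P_0\|_*\le C\epsilon$, a contradiction.

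So $|w-z_1|<1/2$ on the disc. The Schwarz lemma gives $|1+s'(0)v_1|\le1/2$, whence $s'(0)\ne0$. Since the root is simple,
$$\partial_1\tilde g(z)=-s'(0)\,\partial_v\tilde g(z)\ne0.$$

*(iv) Factorization.* The possible polynomials $P_0$ form a compact set that excludes zero. Hence there is $\kappa\in[1,2]$ with $|P_0|\ge2c$ on the circle of radius $\kappa$. By (N1), $|P|\ge c$ on the part of $W$ where $|y_1|=\kappa$.

Together with (iii), this shows that the zeros of $P$ in $W$ form a finite unbranched covering of the ball $\|y'\|<1$. The ball is simply connected, so they form disjoint holomorphic graphs. By Rouché's theorem, the multiplicity of $P(\cdot,y')$ is constant along each graph. Repeating the graphs accordingly gives (2), with $U$ holomorphic and nowhere zero.

Since $|\partial_1P|\le C$ on $W$, we have $c\le|y_1-h_j(y')|\le4$ when $|y_1|=\kappa$. Thus $c\le|U|\le C$ there. The maximum principle for $U$ and $1/U$ extends these bounds to $W$. ∎

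### 4.3 Bounding the estimation error

Disjoint sheets that pass close to one another must be almost parallel. The gradient is then almost normal to them, unless it is unusually small. We measure its size by
$$\eta(x)=\frac{\sigma\|\nabla f(x)\|}{\|F_\sigma(x)\|_*}\in[0,1].$$

**Lemma 3 (Error at a Regular Scale).** *Let $0<d(x)\le\sigma$ and $\eta=\eta(x)>0$. If $r$ is regular at $x$ and $\sigma/(r\eta)\le c$, then*
$$\tau(x)\le\Big(1+C\Big(\frac{\sigma}{r\eta}\Big)^2\Big)d(x).$$

*Proof.* Use Lemma 2 and set $\lambda=\sigma/r\le c$. Let $p$ be a real zero of $P$ closest to the origin, so that $0<\|p\|\le\lambda$. We may assume that $p$ lies on the graph of $h_1$.

Since $P$ is real, the conjugate of this graph is also one of the graphs. It contains $p$, so the two coincide, and $h_1$ is real at real points. Put $\ell_j(y)=y_1-h_j(y')$. By Cauchy's estimates, on $\|y\|\le1/2$ the gradient of $\ell_1$ and the operator norm of its Hessian are at most $C$. Also $\|\nabla\ell_1\|\ge1$. By the minimality of $p$, the vector $\nabla\ell_1(p)$ is parallel to $p$.

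*(i) The sheets are almost parallel.* Let $h_j\ne h_1$, and let $b\in\mathbb C^{n-1}$ be a unit vector. The function $h(\zeta)=(h_1-h_j)(\zeta b)$ has no zero in the unit disc. It satisfies $T(\zeta,h(\zeta))=0$, where
$$T(\zeta,u)=\operatorname{Res}_w\big(P(w,\zeta b),\,P(w+u,\zeta b)\big)$$
is a nonzero polynomial of degree at most $2k^2$. Lemma 7 in Appendix A gives $|h'(0)|\le C|h(0)|$. Since $b$ is arbitrary and $|h_1(0)|\le C\lambda$,
$$\|\nabla\ell_j(0)-\nabla\ell_1(p)\|\le C\big(\lambda+|h_j(0)|\big).\tag{4}$$
By the Hessian bound, this also holds when $h_j=h_1$.

*(ii) The angle.* Let $a$ be a real unit vector orthogonal to $p$. Differentiate (2), using (4) and the Cauchy estimate $|\partial_aU(0)|\le C$. We obtain
$$|\partial_aP(0)|\le C\prod_j\max\{\lambda,|h_j(0)|\}\le C\max_{|w|=\lambda}\prod_j|w-h_j(0)|\le C\|P(\lambda\,\cdot)\|_*.$$
The second inequality follows from Jensen's formula, and the third from $|U|\ge c$ and (N1).

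On the other hand, $P(\lambda\,\cdot)$ is a multiple of $F_\sigma(x)$, so $\|\nabla P(0)\|=\eta\|P(\lambda\,\cdot)\|_*/\lambda$. The angle $\alpha$ between the lines $\mathbb R\nabla P(0)$ and $\mathbb Rp$ therefore satisfies $\alpha\le C\lambda/\eta\le1/2$.

*(iii) The root.* If $\alpha=0$, then $\tau(x)=d(x)$. Otherwise, let $\hat p=p/\|p\|$, and let $\nu$ be the unit vector on the gradient line at angle $\alpha$ from $\hat p$. A real multiple $\ell$ of $\ell_1$ satisfies
$$\ell(y)=\langle\hat p,y-p\rangle+O(\|y-p\|^2).$$
As $\|p\|$ is small, $\ell(0)<0$. At $y=(1+2\alpha^2)\|p\|\nu$ we have $\langle\hat p,y-p\rangle\ge\alpha^2\|p\|$ and $\|y-p\|\le2\alpha\|p\|$, so $\ell(y)>0$. Hence $P$ vanishes between $0$ and $y$, and $\tau(x)\le(1+2\alpha^2)d(x)$. ∎

It remains to balance two effects. A small $\eta$ calls for a large regular scale, which is less likely to exist. But inside the tube, a small $\eta$ is itself unlikely. Lemma 1 allows the two probability bounds to be multiplied.

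**Theorem 1 (Sharp Failure Mass).** *Let $k\ge3$, $\sigma\in(0,1]$ and $\rho\in(1,2]$, and put $u=\min\{1,\sigma/\sqrt{\rho-1}\}$. Then*
$$10^{-4}\,\sigma\,u^{1/(k-1)}\ \le\ \Psi_k(\sigma,\rho)\ \le\ C_k\,\sigma\,u^{1/(k-1)},$$
*where $C_k\ge1$ depends only on $k$. For $k=2$, the same holds with an extra factor $1+\log(1/u)$ on the right.*

*Proof.* Let $\theta=\sqrt{\rho-1}$.

*Upper bound.* Discard the null set where $\nabla^jf(x)=0$ for some $0\le j\le\deg f$. For $i\ge0$, put $\eta_i=2^{-i}$ and
$$E_i=\{x:\ d(x)<\sigma,\ \ \tau(x)>\rho d(x),\ \ \eta_i/2<\eta(x)\le\eta_i\}.$$
We show that every $x\in E_i$ has two properties.

*(a) For some $0\le j<\deg f$, the map $G=\nabla^jf$ satisfies*
$$\|DG(x)\|\ge A_i\|G(x)\|,\qquad A_i=\frac{\eta_i^{-1/(k-1)}}{16\sigma}.$$
Let $P=F_\sigma(x)/\|F_\sigma(x)\|_*$ and $b_j=\|\nabla^jP(0)\|$. We need $b_{j+1}/b_j\ge\sigma A_i$ for some $j$. Note that $b_0\le1$ and $b_1=\eta$. If $\eta>1/4$, then $j=0$ works.

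Suppose that $\eta\le1/4$. Since $P$ has a zero in the unit ball, (N1) gives $b_0^2\le e\|P-P(0)\|_*^2$. Hence
$$\sum_{j\ge1}\frac{b_j^2}{j!}\ge\frac1{1+e}>\frac14,$$
and some $b_j$ with $2\le j\le k$ is at least $1/4$. One of the ratios $b_2/b_1,\dots,b_j/b_{j-1}$ is then at least $(4\eta)^{-1/(k-1)}\ge\sigma A_i$.

*(b) If $L$ is a large enough constant depending on $k$, the scale $r_i=L\sigma/(\theta\eta_i)$ is not regular at $x$.* Indeed, $\sigma/(r_i\eta)\le2\theta/L$. If $r_i$ were regular, Lemma 3 would give $\tau(x)\le(1+\theta^2)d(x)=\rho d(x)$.

Now apply Lemma 1 with $A=A_i$ and $B=\epsilon/r_i$. There are at most $k$ choices of $G$, and $F$ is either $F_{r_i}$ or $K_{r_i}$. Thus
$$\mathbb P(X\in E_i)\le C\sigma\,\eta_i^{1/(k-1)}\min\{1,u/\eta_i\}.$$
The terms with $\eta_i\le u$ sum to at most $C\sigma u^{1/(k-1)}$. If $k\ge3$, the other terms form a geometric series with the same bound. If $k=2$, there are $O(1+\log(1/u))$ other terms, each at most $C\sigma u$.

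*Lower bound.* Let $a=\sigma/8$ and
$$f(x)=x_1^k-a^k(1+x_2).$$
Consider the rectangle $0<x_1\le(a/48)\,u^{1/(k-1)}$, $0\le x_2\le1$. The Gaussian density exceeds $1/18$ on $[0,1]^2$, so the rectangle has mass at least $10^{-4}\sigma u^{1/(k-1)}$. We show that the estimate fails at each of its points $x$.

The function $h(s)=a(1+s)^{1/k}$ is $a$-Lipschitz for $s\ge-1/2$, and
$$0<d(x)\le h(x_2)-x_1<\sigma/4.$$
The absolute slope of the gradient line is
$$\mu=\frac{a^k}{kx_1^{k-1}}\ge\frac{24a}{u}=3\max\{\sigma,\theta\}.$$
Suppose that $\tau(x)\le\rho d(x)$, so that $\tau(x)\le1/2$. The boundary point $y$ found on the line satisfies $|y_1|=h(y_2)$. Therefore
$$d(x)\le h(x_2)-x_1\le|y_1-x_1|+a|y_2-x_2|=\tau(x)\frac{1+a\mu}{\sqrt{1+\mu^2}}.$$
Since $a\le\min\{\mu/24,1/8\}$, we have $(1+a\mu)^2\le1+\mu^2/7$. Since $\rho^2\le\min\{4,1+3\theta^2\}$,
$$\rho^2(1+a\mu)^2\le1+\frac{\mu^2}3+\frac{4\mu^2}7<1+\mu^2.$$
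This gives $\tau(x)>\rho d(x)$, a contradiction. ∎

### 4.4 A radius that is valid for all weights

**Corollary 1.** *Let $k\ge3$, $\rho\in(1,2]$ and $\delta\in(0,1)$. Let $f$ have degree at most $k$, and suppose that each class has Gaussian probability at least $\beta>0$. If*
$$0<\sigma\le\sqrt{\rho-1}\,\Big(\frac{\beta\delta}{3C_k}\Big)^{k-1},$$
*then $d\le\tau\le\rho d$ on at least a fraction $1-\delta$ of the Gaussian mass of $\Omega_\sigma$.*

*Proof.* Let $\Phi$ be the normal distribution function, and let the smaller class have mass $\Phi(z)$, with $z\le0$. A point outside this class and at distance less than $\sigma$ from it belongs to $\Omega_\sigma$. Since $\sigma\le1$, Gaussian isoperimetry gives
$$\mathbb P(X\in\Omega_\sigma)\ge\Phi(z+\sigma)-\Phi(z)\ge\sigma\min\{\Phi'(z),\Phi'(1)\}\ge\beta\sigma/3.$$
Now apply Theorem 1. ∎

### 4.5 Multi-class classifiers and noisy data

For a classifier with scores $f_1,\dots,f_M$, we follow the Closest Boundary strategy of [1]. Let $d_{lj}$ and $\tau_{lj}$ be the distance and the estimate for $f_l-f_j$. If $l$ is the predicted class, then $d=\min_{j\ne l}d_{lj}$, and we set $\tau=\min_{j\ne l}\tau_{lj}$. An input is *declared $\varepsilon$-robust* when $\tau>\rho\varepsilon$.

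**Corollary 2.** *Let the scores have degree at most $k$, with $k\ge3$, and let $\rho\in(1,2]$. Let the input be $X_0+\varsigma X$, where $X_0$ has any distribution and is independent of $X$. For $0<\varepsilon\le\varsigma$, the probability that the input is declared $\varepsilon$-robust although $d<\varepsilon$ is at most*
$$\binom M2\frac{C_k}{(\rho-1)^{1/(2k-2)}}\Big(\frac\varepsilon\varsigma\Big)^{k/(k-1)}.$$

*Proof.* On this event, some pair of classes has $d_{lj}<\varepsilon$ and $\tau_{lj}>\rho d_{lj}$. Condition on $X_0$, and apply Theorem 1 with $\sigma=\varepsilon/\varsigma$ to each polynomial $x\mapsto(f_l-f_j)(X_0+\varsigma x)$. ∎

## 5 Non-Polynomial Activations

An *activation* is a locally Lipschitz function $\phi:\mathbb R\to\mathbb R$ that is $C^1$ on some open interval. An *architecture* fixes the input dimension and the widths of the hidden layers. We identify it with the family of networks obtained from all choices of weights and biases. Skip connections are allowed, so each pre-activation, and the output, is an affine function of the inputs and of the earlier layers.

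Let $\mathcal F_m$ be the architecture with two inputs and hidden widths $(m,1)$, and let $\mathcal G_m$ be its analogue with one input. The family $\mathcal G_m$ is closed under affine changes of the variable and of the value. It contains the family $\mathcal H_m$ of functions
$$c_0+c_1s+\sum_{i\le m}a_i\phi(w_is+b_i).$$
For a compact interval $I$, write $\operatorname{osc}_I\psi=\max_I\psi-\min_I\psi$.

The first lemma shows that a small failure mass rules out both rapid oscillation and saturation.

**Lemma 4 (Typical Slope).** *Suppose that $\Psi_{\mathcal F_m}(\sigma,\rho)<\sigma/600$ for some $\rho>1$ and $0<\sigma\le1/(16\rho)$. Put $\Lambda=64/\sigma^2$. If $\psi\in\mathcal G_m$ is non-constant on $I$, then each of the sets*
$$E_+=\Big\{s\in I:|\psi'(s)|\ge\Lambda\frac{\operatorname{osc}_I\psi}{|I|}\Big\},\qquad E_-=\Big\{s\in I:|\psi'(s)|\le\frac{\operatorname{osc}_I\psi}{\Lambda|I|}\Big\}$$
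*has measure less than $|I|/4$.*

*Proof.* We use the classifier $f(x)=\psi(x_1)-x_2$, which belongs to $\mathcal F_m$. Its boundary is the graph of $\psi$. If either set is too large, we find a subset of $[0,1]^2$ of area at least $\sigma/32$ on which $d<\sigma$ and $\tau>\rho d$. Its Gaussian mass exceeds $\sigma/600$, a contradiction.

*Case $|E_+|\ge|I|/4$.* Rescale so that $I=[0,1]$ and $\psi(I)=[0,\sigma/8]$. Then $|\psi'|\ge8/\sigma$ on $E_+$. Take $x_1\in E_+\cap[\frac1{16},\frac{15}{16}]$ and $x_2\in[\sigma/4,\sigma/2]$. These points cover an area of at least $\sigma/32$, and they have $d(x)<\sigma$.

Within distance $\rho\sigma\le1/16$ of $x$, the gradient line stays over $I$, and its height changes by at most $\sigma/128$. It therefore stays above the graph, and $\tau(x)>\rho d(x)$.

*Case $|E_-|\ge|I|/4$.* Rescale so that $I=[0,\sigma/2]$ and $\psi(I)=[0,1]$. Then $|E_-|\ge\sigma/8$, and $|\psi'|\le\sigma/32\le1/(2\rho)$ on $E_-$. Fix $x_1\in E_-$. For $x_2\in[0,1]\setminus\{\psi(x_1)\}$, let $\ell$ be the horizontal distance from $x$ to the graph. Then $0<d(x)\le\ell\le\sigma/2$.

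Suppose that $\tau(x)\le\rho d(x)$. Choose $r=2^{-j}\sigma$, with $j\ge2$, such that $r<\ell\le2r$. The boundary point found on the gradient line is within $2\rho r$ of $x$, and its abscissa is within $r$ of $x_1$. So $x_2$ is within $2\rho r$ of the interval $\psi([x_1-r,x_1+r])$. It is also outside that interval, because $\ell>r$.

For each $j$, such values $x_2$ have measure at most $4\rho r$. Their total measure is at most $2\rho\sigma\le1/8$. The estimate therefore fails on an area of at least $7\sigma/64$. ∎

The second hidden layer turns this control at most points into control at every point.

**Lemma 5 (Markov-Type Inequality).** *Let $\phi$ be non-affine, and suppose that the conclusion of Lemma 4 holds for $\mathcal G_{2m}$. There is $M_m\ge1$ such that every $\psi\in\mathcal H_m$ is Lipschitz on every compact interval $I$, with constant $M_m\operatorname{osc}_I\psi/|I|$.*

*Proof.* Let $\phi$ be $C^1$ near $b$, and set
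$$\chi(s)=\phi(b+s)-\phi(b)-\phi'(b)s.$$
Choose $s_0$ with $\chi(s_0)\ne0$. We claim that there is $\gamma>0$ such that, for all $g\in\mathcal H_{2m}$ and all $I$,
$$|g|\ge\gamma\max_I|g|\quad\text{on more than half of }I.\tag{5}$$

We may assume that $I=[0,1]$, that $g$ is non-constant on $I$, and that $g=s_0$ at a point where $|g|$ is largest. Let $e_\gamma$ be the maximum of $|\chi|+|\chi'|$ on $[-\gamma|s_0|,\gamma|s_0|]$. It tends to zero with $\gamma$.

By Lemma 4, $|g'|\le2\Lambda|s_0|$ outside a set of measure less than $1/4$. If (5) fails, then
$$|(\chi\circ g)'|\le2\Lambda|s_0|e_\gamma$$
on more than a quarter of $I$, while $\operatorname{osc}_I(\chi\circ g)\ge|\chi(s_0)|-e_\gamma$. Since $\chi\circ g\in\mathcal G_{2m}$, this contradicts Lemma 4 once $\gamma$ is small in terms of $\Lambda$ and $\chi$. The claim follows.

Now let $\psi\in\mathcal H_m$ be non-constant on $I$, and put $\mu=\operatorname{osc}_I\psi/|I|$. The quotients $g_h=(\psi(\cdot+h)-\psi)/h$ belong to $\mathcal H_{2m}$ and converge to $\psi'$ almost everywhere. By Lemma 4, for small $h$ we have $|g_h|<\Lambda\mu$ on more than half of $I$. Then (5) gives $\max_I|g_h|\le\Lambda\mu/\gamma$. Letting $h\to0$ proves the lemma. ∎

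**Theorem 2 (Characterization of the Activations).** *Every architecture with activation $\phi$ has a uniform tube if and only if $\phi$ is a polynomial. If $\phi$ is not a polynomial, there is $m$ such that*
$$\Psi_{\mathcal F_m}(\sigma,\rho)\ge\frac\sigma{600}\qquad\text{for all }\rho>1\text{ and }0<\sigma\le\frac1{16\rho}.$$

*Proof.* If $\phi$ is a polynomial, each architecture consists of polynomials of bounded degree. It has a uniform tube by Theorem 1, since $\Psi$ is non-increasing in $\rho$.

Conversely, suppose that no $m$ has the stated property. We show that $\phi$ is a polynomial, and may assume that it is not affine. Lemmas 4 and 5 then apply for every $m$.

Let $V(L)=\operatorname{osc}_{[-L,L]}\phi$ and $a=1/(2M_1)$. By Lemma 5,
$$V(L)\le V((1-a)L)+aM_1V(L),$$
so $V(L)\le2V((1-a)L)$. Hence $\max_{[-L,L]}|\phi|=O(L^q)$ as $L\to\infty$, for some integer $q\ge0$.

Fix $h>0$, and let $\psi_j\in\mathcal H_{j+1}$ be the $j$-th forward difference of $\phi$ with step $h$. For $L\ge h$, Lemma 5 gives
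$$\max_{[-L,L]}|\psi_{j+1}|\le\frac{hM_{j+1}}{2L}\max_{[-2L,2L]}|\psi_j|.$$
By induction, $\max_{[-L,L]}|\psi_{q+1}|=O(1/L)$, so $\psi_{q+1}\equiv0$. This holds for every $h$. Thus the distributional derivative of $\phi$ of order $q+1$ vanishes, and $\phi$ is a polynomial. ∎

## 6 Conclusions

For a polynomial network, one gradient and a two-sided root search recover the minimal adversarial perturbation, to any prescribed relative accuracy, at most Gaussian inputs close enough to the boundary. How close is enough depends on the degree and on the class probabilities, but not otherwise on the weights or the dimension. No non-polynomial activation offers this guarantee for all architectures.

The guarantee is informative mainly at low degree, and this cannot be avoided. By the lower bound in Theorem 1, a failure mass of at most $\delta\sigma$, with $\delta<10^{-4}$, forces $\sigma\le\sqrt{\rho-1}\,(10^4\delta)^{k-1}$.

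Two points remain open. We have not estimated $C_k$, which would be needed for numerical certificates. For quadratic classifiers, our upper and lower bounds differ by a logarithm.

## Appendix A: Logarithmic Derivatives of Algebraic Functions

Both lemmas below are of a classical kind. For the second, compare the theory of multivalent functions [18]. In both appendices, $c_N$ and $C_N$ depend only on $N$.

**Lemma 6.** *Let $h$ be a nowhere zero $C^1$ function on an interval $I$, with $|h'|\ge B|h|$ for some $B>0$. Suppose that $T(s,h(s))=0$ for a nonzero polynomial $T$ of degree at most $N$. Then $|I|\le C_N/B$.*

*Proof.* It suffices to treat compact intervals and, by rescaling, $I=[0,1]$. Write $T(s,h)=\sum_iq_i(s)h^i$ and $m_i=\max_I|q_i|$. By Remez's inequality, there is a set $E\subset I$ of measure at least $1/2$ on which $|q_i|\ge c_Nm_i$ for all $i$.

At a point of $E$, the largest term $|q_ih^i|$ is nonzero. Since the terms sum to zero, it is at most $N$ times another term $|q_jh^j|$. Hence
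$$\big|(i-j)\log|h|+\log(m_i/m_j)\big|\le\log(N/c_N).$$
So $\log|h|$ maps $E$ into at most $(N+1)^2$ intervals of length at most $2\log(N/c_N)$. It is monotone, with slope at least $B$ in absolute value. Therefore $B\le C_N$. ∎

**Lemma 7.** *Let $h$ be holomorphic and nowhere zero on the unit disc. Suppose that $T(\zeta,h(\zeta))=0$ for a nonzero polynomial $T$ of degree at most $N$. Then $|h'(0)|\le C_N|h(0)|$.*

*Proof.* We may assume that $h$ is non-constant and $T$ is irreducible. Then $T(\cdot,u)\not\equiv0$ for every $u$, so $h$ takes each value at most $N$ times.

By Bloch's theorem, the image of $\log h$ contains a disc of radius $c_0|h'(0)/h(0)|$, with $c_0>0$ absolute. If this radius exceeded $\pi N$, the disc would contain $N+1$ points congruent modulo $2\pi i$, which is impossible. ∎

## Appendix B: Proof of Lemma 1

We reduce to a random plane, then to a sphere, and finally estimate an area. Here $c$ denotes positive absolute constants.

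*(i) A random plane.* Let $Y$ be an $n\times2$ standard Gaussian matrix. We claim that, for any linear maps $M,M'$ on $\mathbb R^n$, with probability at least $1/2$,
$$\|M'Y\|\ge c\|M'\|\qquad\text{and}\qquad s_2(MY)\ge c\,\omega(M).\tag{6}$$

Let $Z_i$ be identically distributed positive random variables, not necessarily independent, and let $w_i$ be convex weights. If $\sum w_iZ_i\le z/2$, then the indices with $Z_i\le z$ carry at least half of the weight. By Markov's inequality,
$$\mathbb P\Big(\sum w_iZ_i\le z/2\Big)\le2\,\mathbb P(Z_1\le z).\tag{7}$$

Let $s_i$ be the singular values of $M$. In a basis of singular vectors, the Cauchy–Binet formula gives
$$s_1(MY)^2s_2(MY)^2=\sum_{i<j}s_i^2s_j^2\,Y_{[ij]}^2,$$
where the $Y_{[ij]}$ are the $2\times2$ minors of $Y$. Moreover,
$$2\sum_{i<j}s_i^2s_j^2=\sum_is_i^2\big(\|M\|^2-s_i^2\big)\ge\|M\|^2\omega(M)^2.$$
By (7), $s_1(MY)s_2(MY)\ge c\|M\|\omega(M)$ with probability at least $5/6$. Likewise, $\|M'Y\|\ge c\|M'\|$ with probability at least $5/6$. Finally, Markov's inequality gives $s_1(MY)\le4\|M\|$ with probability at least $7/8$. This proves (6).

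*(ii) A random sphere.* We use the rotation argument of [14, Lemma 7]. Let $\Gamma$ be an $n\times3$ standard Gaussian matrix. For $\xi\in S^2$ with orthonormal tangent vectors $a_1,a_2$, the pair $(\Gamma\xi,[\Gamma a_1,\Gamma a_2])$ has the law of $(X,Y)$, with $X$ and $Y$ independent. Also, $F(X)$ and $G(X)$ are nonzero almost surely.

Parametrize each of two opposite hemispheres by the unit disc through stereographic projection, whose conformal factor lies in $[1,2]$. Let $\tilde F,\tilde G$ be the maps $F\circ\Gamma$, $G\circ\Gamma$ in one of these charts. By (6) and Fubini's theorem, it suffices to show, for every fixed $\Gamma$, that the set
$$\Sigma=\Big\{\tilde F\ne0,\ \ \tilde G\ne0,\ \ \|\partial_2\tilde G\|\ge cA\|\tilde G\|,\ \ s_2(D\tilde F)\ge cB\|\tilde F\|\Big\}$$
has area at most $C_N/(A\max\{1,B\})$. The set with $\partial_1$ in place of $\partial_2$ is treated symmetrically.

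*(iii) The area.* Each of $F\circ\Gamma$ and $G\circ\Gamma$ takes values in the span of its coefficients, which has dimension at most $\binom{N+3}3$. Hence $\tilde F$, $\tilde G$ and $\Sigma$ belong to semialgebraic families that depend only on $N$. The parameters of these families are the coefficients, $A$ and $B$.

We use the following standard facts about a semialgebraic family [19]. Its subsets of $\mathbb R$ have a bounded number of components. Its functions of one variable are $C^1$ outside a bounded number of points, and satisfy nonzero polynomial equations of bounded degree. A point can be selected from each nonempty fiber, semialgebraically in all the parameters.

Let $\gamma$ be a vector-valued function of one variable in such a family. Then, for every $L>0$,
$$\big|\{\gamma\ne0,\ \|\gamma'\|\ge L\|\gamma\|\}\big|\le C_N/L.\tag{8}$$
Indeed, at each point of this set, some coordinate satisfies $\gamma_i'\ne0$ and $|\gamma_i'|\ge L|\gamma_i|$. Up to finitely many points, the set is therefore covered by a bounded number of intervals to which Lemma 6 applies.

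Applying (8) to $\tilde G$ along vertical lines shows that each vertical section of $\Sigma$ has length at most $C_N/A$.

Next, let $\Pi\subset[-1,1]$ be the projection of $\Sigma$ on the horizontal axis. Select semialgebraically a point $(s,z(s))\in\Sigma$ for each $s\in\Pi$, and put $\gamma(s)=\tilde F(s,z(s))$. Outside finitely many points,
$$\|\gamma'(s)\|\ge s_2(D\tilde F)\sqrt{1+z'(s)^2}\ge cB\|\gamma(s)\|.$$
By (8), $|\Pi|\le\min\{2,C_N/B\}$. Multiplying this by the bound on the vertical sections gives the required bound on the area. ∎
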